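# Recovery of a Planted k-Densest Sub-Hypergraph from a Fraction of Its Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recovery thresholds for a planted $k$-densest sub-hypergraph assume that every hyperedge weight is available. We ask how many weights must actually be read when the hyperedge cardinality $h$ grows, and we find the sharp answer. Choosing the weights adaptively saves exactly the entropy of one planted hyperedge, and two rounds suffice. The saving is a factor $1-\alpha$ when $h/k\to\alpha<1$. When $k-h\ge2$ is constant, a fraction $O(1/k)$ of the input is enough. Below the critical budget the problem has a phase transition at $h=k/2$. The optimal recovery probability is linear in the budget, as in the random energy model, if and only if $\alpha\ge1/2$. It is a step function if and only if $\alpha=0$. The lower bounds hold for arbitrary adaptive algorithms, and use analytic continuation to reduce them to a deterministic covering problem.**

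## I. Introduction

Inference from high order interactions involves very large inputs. An $h$-uniform hypergraph on $N$ nodes has $\binom Nh$ weights, and each may require a separate measurement. The number of weights that an estimator inspects is therefore a resource in its own right.

We study this resource for the *planted $k$-densest sub-hypergraph* of Buhmann, Corinzia, Penna and Szpankowski [1] (see also [2]). A random set of $k$ nodes is hidden, the hyperedges inside it are biased, and all weights carry Gaussian noise. A distinctive feature of [1] is that $h$ ranges all the way to $k$, where the problem becomes a planted random energy model (REM) [3]. There a single weight is biased, so reading a fraction $x$ of the input finds it with probability about $x$. The introduction of [1] argues informally that a full search remains unavoidable when $k-h$ is constant.

This suggests two questions. *How much of the input must be read for a given $h$? For which $h$ does the search behave as in the REM?* At any constant signal-to-noise ratio (SNR) above the recovery threshold, the answers are as follows.

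- For $1\ll h\ll k$, adaptivity does not help. The recovery probability jumps from 0 to 1 at a critical fraction of the input.
- For $h\sim\alpha k$ with $0<\alpha<1$, adaptivity multiplies the critical fraction by $1-\alpha$. The linear law of the REM holds, up to this fraction, exactly when $\alpha\ge1/2$.
- For constant $k-h\ge2$, a fraction $O(1/k)$ suffices, although the whole input is needed at $h=k$.

## II. Main Results

### A. Setting

A *solution* is a set of $k$ nodes and a *hyperedge* is a set of $h$ nodes. We write
$$n:=\binom Nh,\qquad b:=\binom kh,\qquad c:=k-h .$$

**Definition 1** (PkSH [1], with unit variance). *The planted solution $K$ is uniformly random. The weight of hyperedge $e$ is $E_e=\mu\,\mathbb I_{\{e\subseteq K\}}+Z_e$, where the $Z_e$ are independent standard Gaussians.*

The SNR $\gamma$ is normalized as in [1]:
$$\Lambda:=b\mu^2/2=\gamma^2k\log N .$$
Throughout, $N\to\infty$, $\gamma$ is constant, and
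$$\frac{\log k}{\log N}\to\beta_0<1,\quad \frac k{\log N}\to\infty,\quad h\to\infty,\quad \frac hk\to\alpha,\quad c\ge2,\quad \gamma^2>1-\beta_0. \tag{1}$$
Since $b\ge\binom k2$, these conditions give $\mu\to0$.

**Definition 2.** *An algorithm with* budget $x$ *reads at most $xn$ weights in every run and outputs a solution $\hat K$. It may be randomized, and each query may depend on all earlier answers. A* round *is a batch of queries chosen together. Fix $\rho_0\in(0,1]$. For $p\in(0,1)$, the* cost $x(p)$ *is the least budget that achieves $\mathbb P(|\hat K\cap K|\ge\rho_0k)\ge p$.*

Our results are the same for exact recovery ($\rho_0=1$) and partial recovery ($\rho_0<1$). They involve two fractions,
$$x_1:=\frac{1-\beta_0}{\gamma^2}\sim\frac{\log\binom Nk}{\Lambda},\qquad x_*:=\frac{c\log(N/c)}{\Lambda}\sim\frac{\log\binom{N-h}{k-h}}{\Lambda}. \tag{2}$$
The first measures the entropy of $K$. The second measures its entropy given one planted hyperedge. Note that $x_*=\Theta(c/k)$ and $x_*\to(1-\alpha)x_1$.

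### B. Results

**Theorem 3** (Main Result). *Suppose that $k-h\to\infty$.*

**Critical budget:** *For every $\epsilon>0$, two rounds with budget $(1+\epsilon)x_*$ achieve exact recovery with probability $1-o(1)$. No algorithm with budget $(1-\epsilon)x_*$ achieves even partial recovery with probability $1-o(1)$.*

**Below the critical budget:** *For every $p\in(0,1)$,*

1. *if $\alpha=0$, then $x(p)/x_*\to1$;*
2. *if $0<\alpha<1/2$, then $p<\liminf x(p)/x_*\le\limsup x(p)/x_*<1$;*
3. *if $1/2\le\alpha\le1$, then $x(p)/x_*\to p$.*

The saving comes entirely from adaptivity.

**Theorem 4** (one round). *For every $\epsilon>0$, one round with budget $x_1+\epsilon$ achieves exact recovery with probability $1-o(1)$. One round with success probability $p$ needs budget at least $px_1-o(1)$.*

**Theorem 5** (almost localized regime). *Let $c=k-h\ge2$ be constant. For every $\epsilon>0$, two rounds with budget $(c+\beta_0+\epsilon)/(\gamma^2k)$ achieve exact recovery with probability $1-o(1)$. Moreover,*
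$$(c-3)p-o(1)\le\gamma^2k\,x(p)\le(c+\beta_0)p+o(1).$$

These theorems count the weights read. Our algorithms still enumerate all solutions, which takes time polynomial in $n$ when $\alpha>0$.

### C. Comparison with prior bounds

With the full input, [1] proves exact recovery for $\gamma>\sqrt{1+2\beta_0}+\sqrt{2\beta_0}$. The follow-up [4] proves impossibility for $\gamma^2<1-\beta_0$ when $\beta_0>0$ and $1\ll h\ll\sqrt k$, in agreement with the all-or-nothing threshold of [5]. Our assumption on $\gamma$ reaches down to this threshold.

The closest query bounds concern graphs. In our notation they read as follows.

**Theorem 6** (Theorem 1, [6]). *Let $h=2$, with Bernoulli weights of constant means inside and outside $K$. Let $\chi^2$ and $D$ be the chi-square and Kullback–Leibler divergences between the two laws, and let $M=(N/k)^2\log^2(N/k)$. An adaptive test for the presence of $K$ with fewer than $(2-\epsilon)\delta M/\chi^4$ queries has total error above $1-\delta$. If $k\ge(2+\epsilon)\log N/D$, then $(2+\epsilon)M/D^2$ non-adaptive queries give vanishing error.*

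These bounds show no gain from adaptivity. They also leave room for both a linear law and a step function. Theorem 3 shows that for growing $h$ the gain can be unbounded, and that both behaviours occur.

## III. Related work

Rácz and Schiffer [7] introduced adaptive queries for the planted clique. They and [6] obtain lower bounds by counting queries inside the planted set, an idea that we also use. Non-adaptive detection of general planted graphs is studied in [8], and the search for unplanted cliques in [9], [10]. A gain from adaptivity in the stochastic block model, under a neighbourhood oracle, appears in [11].

Our algorithm screens candidates and then measures the survivors more thoroughly. This is the principle of distilled sensing [12] and its structured versions [13], although here each weight can be read only once. Our first lower bound is a stopped version of the truncated second moment method, as used for submatrix detection in [14].

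The value $1/2$ comes from the one-sided noise operator. Filmus, Lifshitz, Minzer and Mossel [15] study when this operator maps a bounded nonnegative function to a nearly Boolean one, on a cube of constant bias. At retention rate $1/2$ it maps parity to a multiple of OR, while below $1/2$ the only nonconstant images are close to ANDs. Our query design at $\alpha=1/2$ is their parity example. Lemma 15 is a counterpart of their Theorem 2.3 for vanishing bias. The junta theorems that they use require constant bias, so our proof is different. The Fourier decay in that proof was observed by Lifshitz [16].

## IV. Recovery via covering bounds

For a set $Q$ of hyperedges and a set $S$ of nodes, let $d_Q(S)$ be the fraction of the hyperedges in $S$ that belong to $Q$. Set $d_Q(S)=0$ if $|S|<h$. Define the deterministic *covering cost*
$$\tau(p,\theta):=\min\{|Q|/n:\ \mathbb P(d_Q(K)\ge\theta)\ge p\}.$$
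Since $\mathbb E\,d_Q(K)=|Q|/n$, Markov's inequality gives $\tau(p,\theta)\ge p\theta$. We compare $x(p)$ with $\tau(p,x_*)$ and determine when Markov's inequality is tight. Proofs not given in this section are in the appendices.

### A. Probability tools

Two solutions with $|S\setminus S'|=i$ share $b_i$ hyperedges, where
$$b_i:=\binom{k-i}h\le b\,\min\{(1-i/k)^h,\ (c/k)^i\}. \tag{3}$$
We use the Gaussian bound $\mathbb P(\mathcal N(0,m)>t)\le\exp(-t^2/2m)$ for $t\ge0$. We also use Vitali's theorem: if uniformly bounded analytic functions on the open unit disc tend to 0 on an interval of positive length, then they tend to 0 throughout the disc.

The next lemma is a finite population form of Hoeffding's variance bound for U-statistics [17].

**Lemma 7.** *Let $U\subseteq U'$ be a uniformly random nested pair of sets of sizes $h<u\le u'$. For every $Q$,*
$$\mathbb E\,(d_Q(U)-d_Q(U'))^2\le\frac h{u-h}-\frac h{u'-h}.$$
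*In particular, $\operatorname{Var}d_Q(K)\le h/c$.*

*Proof.* Delete random nodes from $U'$ one at a time. The densities form a martingale. Consider a step from a set $W$ of size $w$. Let $e$ be a uniform hyperedge of $W$, and put $y=h/w$, $f=\mathbb I_{\{e\in Q\}}$ and $I_v=\mathbb I_{\{v\in e\}}$.

Deleting $v$ changes the density by $-\operatorname{Cov}(f,I_v)/(1-y)$. The covariance matrix of $(I_v)$ has norm $y(1-y)w/(w-1)$, and this bounds $\sum_v\operatorname{Cov}(f,I_v)^2$. The step therefore has variance at most
$$\frac h{(w-h)(w-1)}\le\frac h{w-h-1}-\frac h{w-h}.$$
Sum over $w$. For the last claim take $u=k$ and $u'=N$. □

### B. Upper bound (exact recovery is possible)

**Lemma 8.** *Fix $\theta\in(x_1,1]$ and read each weight independently with probability $\theta$. With probability $1-o(1)$, $K$ is the unique maximizer of*
$$U(S):=\sum_{e\subseteq S,\ e\text{ read}}(\mu E_e-\mu^2/2).$$

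The case $\theta=1$ says that $K$ is the densest solution. For two rounds, put
$$H:=c\log(N/c)+\log k,\qquad x_+:=H/\Lambda=(1+O(1/c))\,x_* .$$

**Theorem 9.** *Let $\alpha>0$ and $0<\epsilon\le1/10$. For every $Q$ there is a two-round algorithm with budget $|Q|/n+\epsilon x_+$ such that*
$$\mathbb P(\hat K=K)\ge\mathbb P\big(d_Q(K)\ge(1+\epsilon)x_+\big)-o(1).$$

*Proof Idea.* Read $Q$ and discard the solutions with low scores. A great many false solutions may survive. However, a hyperedge lies in only $\binom{N-h}{c}$ solutions, so most hyperedges lie in no survivor. All survivors can then be read in full at negligible cost. □

**Lemma 10.** *Let $\alpha>0$, $\theta b\to\infty$ and $\theta\to\theta_0$, where $\theta_0<1-\alpha$ or $\theta_0=0$. Fix $p\in(0,1)$.*

*(a) For every $\epsilon>0$ there is a $Q$ with $|Q|/n\le(1+\epsilon)\theta$ and $\mathbb P(d_Q(K)\ge\theta)\to1$.*

*(b) If $\alpha\ge1/2$, then $\limsup\tau(p,\theta)/\theta\le p$.*

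*(c) If $\alpha<1/2$, then $\limsup\tau(p,\theta)/\theta\le\kappa$ for some $\kappa=\kappa(\alpha,p)<1$.*

*Proof Idea.* Mark about $\lambda N/k$ nodes. Sample a hyperedge with $j$ marked nodes at a rate proportional to $1-(1-1/\alpha)^j$. A solution with no marked node gets no queries, and the other solutions get asymptotically equal shares. The rates are nonnegative exactly when $\alpha\ge1/2$. □

*Proof of the upper bounds in Theorems 3–5.* Lemma 8 gives the upper bound of Theorem 4, since the number of sampled weights concentrates. It also covers $\alpha=0$, where $x_*\to x_1$.

For $\alpha>0$, take $\theta=(1+\epsilon)x_+$. This satisfies the hypotheses of Lemma 10 for small $\epsilon$, because $x_1<1$. Theorem 9 and part (a) give exact recovery with probability $1-o(1)$ at budget $(1+O(\epsilon))x_+$. For any $p'\in(p,1)$ and large $N$, Theorem 9 also gives
$$x(p)\le\tau(p',(1+\epsilon)x_+)+\epsilon x_+. \tag{4}$$
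Apply (b) or (c) and let $\epsilon\to0$. In case (b), also let $p'\to p$. Finally, $x_+\sim x_*$ if $c\to\infty$, and $x_+\sim(c+\beta_0)/(\gamma^2k)$ if $c$ is constant. □

### C. Lower bound (partial recovery is impossible)

By fixing its best random seed, we may assume that the algorithm is deterministic. We may also assume that it reads exactly $q=\lfloor xn\rfloor$ distinct hyperedges $e_1,\dots,e_q$. Let $Q$ be their set and $Y=(Y_1,\dots,Y_q)$ the answers. Under the null law $\mathbb P_0$ the answers are independent standard Gaussians.

Fix $\epsilon\in(0,1/4)$. Choose an integer $r=r(N)$ such that
$$1\le r\le2h,\qquad s:=k-r\ge\max\{4,c/2\},$$
and put $B:=(s-3)\log(N/s)$. For each solution $S$, set $L_S(0)=1$ and
$$\xi^S_t:=\mathbb I_{\{e_t\subseteq S,\ \log L_S(t-1)\le(1-2\epsilon)B\}},\qquad L_S(t):=L_S(t-1)\exp\big(\xi^S_t(\mu Y_t-\mu^2/2)\big).$$
In the *censored model* $\tilde{\mathbb P}$, $K$ is uniform and $Y_t=\mu\xi^K_t+Z_t$, with independent standard Gaussians $Z_t$. Thus the bias is switched off once the evidence for $K$ passes a fixed level. Given $K=S$, the density of $Y$ with respect to $\mathbb P_0$ is $L_S:=L_S(q)$.

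Let $R$ be a uniform $r$-subset of $K$. All estimates below are uniform over algorithms.

**Lemma 11.** *For every value of $R$, the censored law of $Y$ given $R$ has chi-square divergence $o(1/k)$ from $\mathbb P_0$.*

**Lemma 12.** $\ \mathbb P(|\hat K\cap K|\ge\rho_0k)\le\tilde{\mathbb P}\big(d_Q(K)\ge(1-3\epsilon)B/\Lambda\big)+o(1)$.

Even under censoring, $Q$ can depend strongly on $K$. Lemma 11 only makes it nearly independent of $R$. The next lemma shows that this determines the law of $d_Q(K)$.

**Lemma 13.** *Let $\alpha<1/2$ and $r=\lfloor(1+\epsilon)h\rfloor$. Suppose that the law of $(Q,R)$ is within $o(1)$, in total variation, of the product of its marginals. Let $K'$ be a uniform solution independent of $Q$. Then for every continuous $\Phi$ on $[0,1]$,*
$$\mathbb E\,\Phi(d_Q(K))-\mathbb E\,\Phi(d_Q(K'))\to0 .$$

*Proof Idea.* A moment of $d_Q(K)$ involves several independent samples from $K$, which together do not fit in $R$. Strongly correlated samples do fit. The joint moment is bounded and analytic in each correlation, so agreement near correlation one extends to correlation zero. □

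**Theorem 14.** *For every $p\in(0,1)$,*
$$x(p)\ge\big(p(1-3/c)-o(1)\big)x_*. \tag{5}$$
*If $\alpha<1/2$, then for every $\delta\in(0,p)$ and all large $N$,*
$$x(p)\ge\tau(p-\delta,(1-\delta)x_*). \tag{6}$$

*Proof.* Consider an algorithm with budget $x$ and success probability at least $p$. For (5) we may assume $c\ge4$ and $x\le x_*$. Take $r=h$, so that $B/\Lambda=(1-3/c)x_*$. Lemma 11 and the Cauchy–Schwarz inequality give
$$\tilde{\mathbb E}\,d_Q(K)=\tilde{\mathbb P}(R\in Q)\le x+\sqrt{x\cdot o(1/k)}=x+o(x_*).$$
Now apply Lemma 12 and Markov's inequality, and let $\epsilon\to0$.

For (6), take $\epsilon=\delta/6$ and $r=\lfloor(1+\epsilon)h\rfloor$. For large $N$ we have $s\ge(1-\epsilon)c$, so the level in Lemma 12 is at least $(1-5\epsilon)x_*$. Lemma 11 verifies the hypothesis of Lemma 13 for the censored model. Since $x_*$ has a positive limit, a continuous cutoff $\Phi$ yields
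$$\mathbb P\big(d_Q(K')\ge(1-6\epsilon)x_*\big)\ge p-o(1).$$
As $K'$ is independent of $Q$, some realization of $Q$ satisfies the same inequality. □

It remains to show that Markov's inequality is not tight below $1/2$.

**Lemma 15.** *Let $0<\alpha<1/2$ and fix $p,\theta_0\in(0,1)$. There is a $\delta>0$ such that $\tau(p-\delta,(1-\delta)\theta_0)\ge(p+\delta)\theta_0$ for all large $N$.*

*Proof Idea.* Tightness would make $d_Q(K)/\theta_0$ nearly Boolean. Suppose that each of two nodes raises it from 0 to 1. Then together they raise it to about $2(1-\alpha)$ or more, which exceeds 1. Fourier decay lets us apply this local obstruction to functions that are only approximately Boolean. □

*Proof of the lower bounds in Theorems 3–5.* Equation (5) gives the lower bounds in Theorem 5 and in case 3 of Theorem 3. Letting $p\to1$ gives the critical budget.

Case 2 follows from (6) and Lemma 15 with $\theta_0=\lim x_*$. In case 1, Lemma 7 shows that $d_Q(K)$ concentrates at $|Q|/n$. Hence (6) gives $x(p)\ge(1-\delta)x_*-o(1)$ for every small $\delta$.

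For one round, $Q$ is deterministic and $\tilde{\mathbb E}\,d_Q(K)\le x$. Take $r=1$ in Lemma 12, so that $B/\Lambda\to x_1$, and apply Markov's inequality. □

## V. Conclusions

For growing hyperedges, the part of the input needed for recovery is set by the entropy of the planted solution given one of its hyperedges. In terms of reading cost, the behaviour of the REM extends exactly down to $h=k/2$.

Two finer quantities remain open. For $0<\alpha<1/2$, equations (4) and (6) reduce $x(p)$ to the covering cost, but we do not know this cost in closed form. For constant $k-h$, Theorem 5 leaves a gap between $c-3$ and $c+\beta_0$. Bounded $h$ and $h=k-1$ are outside our assumptions.

## Appendix A: Proofs for section IV-B

*Proof of Lemma 8.* Condition on $K$. Put $\delta=(1-\beta_0)/15$ and $i=|S\setminus K|$. Since $\mu\to0$, (3) gives
$$\mathbb E\exp\frac{U(S)-U(K)}2=\big(1-\theta+\theta\exp(-\mu^2/8)\big)^{2(b-b_i)}\le\exp\Big(-\frac{\theta\Lambda}5\min\{1,ih/k\}\Big).$$
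We have $\theta\Lambda\ge(1-\beta_0)k\log N$. So for $1\le i\le\delta k$ and $h\ge1/\delta$, the right side is at most $N^{-3i}$. There are at most $N^{2i}$ solutions with a given $i$. With probability $1-o(1)$, none of these reaches $U(K)$.

For $i>\delta k$ we have $\mathbb E\exp U(S)\le\exp(\mu^2b_i)=\exp(o(\Lambda))$. There are $\exp((x_1+o(1))\Lambda)$ solutions in total. With probability $1-o(1)$, all these scores are therefore below $(x_1+\theta)\Lambda/2$. Finally, $U(K)$ has mean $\theta\Lambda$ and variance $O(\Lambda)$, so it exceeds this level with probability $1-o(1)$. □

*Proof of Theorem 9.* Let $\delta=\epsilon/5$ and $m=\lceil(1+\epsilon)x_+b\rceil$, so that $m\mu^2/2\ge(1+5\delta)H$. Call $S$ *eligible* if it contains at least $m$ hyperedges of $Q$, and fix $m$ of them for each eligible $S$.

1. Read $Q$. An eligible solution *survives* if its $m$ chosen weights sum to at least $(1-\delta)m\mu$.
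2. Read all hyperedges of all survivors, and output the survivor of largest total weight. If this would exceed the budget, or if there is no survivor, output any solution instead.

If $K$ is eligible, it survives with probability at least $1-\exp(-\delta^2H)$. By Lemma 8 it is the densest solution with probability $1-o(1)$. It remains to bound the cost of the second round.

Condition on $K$, and let $e$ be a hyperedge with $|e\cap K|\le h/2$. Every $S\supseteq e$ has $|S\setminus K|\ge h/2$. By (3), it contains at most $b\exp(-h^2/2k)$ biased hyperedges. This is at most $\delta m$, because $\alpha>0$ and $x_+=\Omega(1/k)$. Hence $S$ survives with probability at most
$$\exp\big(-(1-2\delta)^2m\mu^2/2\big)\le\exp\big(-(1+\delta/2)H\big).$$
At most $(3N/c)^c=3^c\exp(H)/k$ solutions contain $e$, and $c=o(H)$. So $e$ lies in a survivor with probability $o(1/k)$.

The hyperedges with $|e\cap K|>h/2$ form a fraction at most $2^h(k/N)^{h/2}=o(1/k)$. The survivors thus contain $o(x_+n)$ hyperedges in expectation. By Markov's inequality, the second round fits in the budget with probability $1-o(1)$. □

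*Proof of Lemma 10.* Fix $\lambda>0$ and a set $A$ of $\lfloor\lambda N/k\rfloor$ nodes. Let $F$ be a bounded function on the nonnegative integers with $F\ge0$ and $(1-\alpha)F\le1$. Include each $e$ in $Q$ independently with probability $(1+\delta)\theta F(|e\cap A|)$. This is at most one for small $\delta>0$ and large $N$. Put
$$G(u):=\mathbb E\,F(\mathrm{Bin}(u,\alpha)).$$

For a uniform hyperedge, $|e\cap A|$ converges in law to $\mathrm{Poi}(\alpha\lambda)$. Similarly, $|K\cap A|$ converges to $\mathrm{Poi}(\lambda)$. For fixed $u$ and $|S\cap A|=u$, the count $b\,d_Q(S)$ is a sum of independent indicators with mean $(1+\delta)\theta b(G(u)+o(1))$.

Since $\theta b\to\infty$, Chebyshev's inequality applies to these counts and to $|Q|$. Some realization of $Q$ therefore satisfies both
$$\frac{|Q|}{\theta n}\le(1+\delta)\,\mathbb E\,F(\mathrm{Poi}(\alpha\lambda))+o(1)$$
and
$$\mathbb P(d_Q(K)\ge\theta)\ge\mathbb P\big(G(\mathrm{Poi}(\lambda))=1\big)-o(1).$$
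Here $\delta$ can be arbitrarily small.

(a) Take $F=1$.

(b) Take $F(j)=1-(1-1/\alpha)^j$, with $0^0=1$. Then $0\le F\le1/\alpha$, so $F$ is admissible. The binomial theorem gives $G(u)=1$ for all $u\ge1$. Also,
$$\mathbb E\,F(\mathrm{Poi}(\alpha\lambda))=1-\exp(-\lambda)=\mathbb P(\mathrm{Poi}(\lambda)\ge1).$$
Let this value decrease to $p$.

(c) Choose $\lambda$ and an even integer $T$ with $\mathbb P(1\le\mathrm{Poi}(\lambda)\le T)>p$. Take
$$F(j)=1-\eta(1-1/\alpha)^j\,\mathbb I_{\{j\le T\}},$$
with $\eta>0$ so small that $|F-1|\le\alpha$. Then $F$ is admissible and $G(u)=1$ for $1\le u\le T$. Moreover,
$$\mathbb E\,F(\mathrm{Poi}(\alpha\lambda))=1-\eta\exp(-\alpha\lambda)\sum_{j\le T}\frac{(-(1-\alpha)\lambda)^j}{j!}\le1-\eta\exp(-\lambda)<1.$$
The first inequality holds because Taylor polynomials of even degree dominate $\exp(-y)$ for $y\ge0$. □

## Appendix B: Proofs for section IV-C

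*Proof of Lemma 11.* Let $S,S'$ be independent uniform solutions containing $R$. The divergence equals $\mathbb E_{S,S'}\mathbb E_0[L_SL_{S'}]-1$. Put $J=|S\cap S'|-r$ and $i=s-J$. For integers $j\ge0$,
$$\mathbb P(J\ge j)\le\binom sj(2s/N)^j. \tag{7}$$
Note that $B=\Theta(s\log N)$. We split at $j_1:=1+(1-\epsilon)(s-3)$.

*Large overlaps.* The process $L_S(t)$ stays constant after it first exceeds its level. Under the censored law given $K=S$, we thus have
$$L_S\le\exp\big((1-2\epsilon)B+\mu^2/2\big)M^\mu,\qquad M:=1+\sum_t\xi^S_t\exp(Z_t).$$
The $\xi^S_t$ are predictable and sum to at most $b$, so $M$ has mean at most $3b$. Also, $\mu\to0$ and $\log b\le c\log k=O(B)$. Jensen's inequality gives
$$\mathbb E_0L_S^2=\tilde{\mathbb E}[L_S\mid K=S]\le\exp\big((1-2\epsilon+o(1))B\big).$$
By (7), $\mathbb P(J\ge j_1)\le4^s(s/N)\exp(-(1-\epsilon)B)$. By the Cauchy–Schwarz inequality, the pairs with $J\ge j_1$ contribute $o(1/N)$.

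*Small overlaps.* The variable $L_SL_{S'}\exp(-\mu^2\sum_t\xi^S_t\xi^{S'}_t)$ is the likelihood ratio for the predictable drift $\mu(\xi^S_t+\xi^{S'}_t)$. It has mean one under $\mathbb P_0$, and so
$$\mathbb E_0[L_SL_{S'}]\le\exp v(J),\qquad v(J):=\mu^2b_i .$$
If $J<j_1$, then $i>2+\epsilon(s-3)$. Hence $i\ge3$ and $i\ge\epsilon s\ge\epsilon c/2$. Observe also that $\Lambda/k^3=o(1/k)$ by (1).

Suppose first that $\alpha>0$. By (3),
$$v(J)\le\frac{2\Lambda}{k^3}\,c^3(1-\alpha/2)^{\epsilon c/2-3}=O(\Lambda/k^3),$$
which finishes this case.

Suppose now that $\alpha=0$. Then $s\ge k/2$, and (3) gives $v(j)\le2\Lambda((r+j)/k)^h$. Put $j_0=\max\{2h,k\sqrt{k/N}\}$. For $j\le j_0$,
$$v(j)\le2\Lambda(2j_0/k)^h=o(\Lambda/k^3),$$
because $k^3(4h/k)^h=64h^3(4h/k)^{h-3}\to0$ and $k^3(4k/N)^{h/2}\to0$.

For $j_0<j<j_1$, we have $r+j\le2j$ and $(r+j)/k\le1-\epsilon/2$. Therefore
$$v(j)\le4\gamma^2j\log N\,(1-\epsilon/2)^{h-1}=o(j\log N).$$
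Equation (7) gives $\mathbb P(J=j)\le(6\sqrt{k/N})^j$. These terms contribute at most $\sum_{j>2h}N^{-(1-\beta_0)j/4}=o(1/k)$. □

*Proof of Lemma 12.* Run the true and censored models with the same $K$ and the same $Z_1,\dots,Z_q$. The runs coincide unless $\log L_K>(1-2\epsilon)B$ in the censored run.

By Lemma 11,
$$\tilde{\mathbb E}|\hat K\cap K|/k=\tilde{\mathbb E}|\hat K\cap R|/r\le k/N+o(1).$$
So the censored run succeeds with probability $o(1)$.

Put $m=2(1-3\epsilon)B/\mu^2$. If $d_Q(K)<(1-3\epsilon)B/\Lambda$, then at most $m$ queries lie in $K$. In that case
$$\log L_K\le(1-3\epsilon)B+\mu\sum_t\xi^K_tZ_t .$$
On this event, the last term agrees with the same martingale stopped after $\lfloor m\rfloor$ nonzero steps. The stopped martingale has variance at most $2B$. It exceeds $\epsilon B$ with probability at most $2/(\epsilon^2B)=o(1)$. □

*Proof of Lemma 13.* By polynomial approximation, it suffices to treat $\Phi(y)=y^j$ for fixed $j\ge1$. Put $a=(1+\epsilon/2)h/k<1$. Let $W_0$ contain each node of $K$ independently with probability $a$.

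For $t\in[0,1]^j$, generate $W_1,\dots,W_j$ independently given $W_0$. To form $W_l$, keep the membership of each node with probability $t_l$, and otherwise resample it with probability $a$ of inclusion. Construct $W'_l$ from $K'$ in the same way, and set
$$\Psi_N(t):=\mathbb E\prod_{l=1}^jd_Q(W_l)-\mathbb E\prod_{l=1}^jd_Q(W'_l).$$

*Correlations near one.* Let $\eta=\epsilon/(8j)$ and $t\in[1-\eta,1]^j$. The size of $W_1\cup\dots\cup W_j$ is binomial, with mean at most $ak(1+j\eta)\le(1+3\epsilon/4)h$. It is thus at most $r$ with probability $1-o(1)$.

Condition on the sizes of the cells in the Venn diagram of $W_1,\dots,W_j$. These sizes are independent of $(Q,K)$, and given them the configuration is uniform in $K$. If the union has at most $r$ nodes, we can generate it by first drawing $R$ and then drawing a uniform configuration in $R$. The same holds for $K'$. The hypothesis therefore gives $\Psi_N(t)\to0$.

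*Continuation.* Given $(Q,K)$, the first expectation in $\Psi_N$ equals $\mathbb E\prod_l(T_{t_l}d_Q)(W_0)$. Here $T_z=\sum_dz^d\Pi_d$, and $\Pi_d$ is the orthogonal projection onto Fourier degree $d$ for the $a$-biased measure on subsets of $K$.

For complex $|z|\le1$ we have $\|T_zd_Q\|_2\le1$. For $z\in[0,1]$ we have $\|T_zd_Q\|_\infty\le1$. So if all but one variable are fixed in $[0,1]$, then $\Psi_N$ is a polynomial in the remaining variable, bounded by 2 on the unit disc.

Apply Vitali's theorem to $t_1,\dots,t_j$ in turn, each time moving one variable to zero. This gives $\Psi_N(0,\dots,0)\to0$. At $t=0$ the $W_l$ are independent given $(Q,K)$, and
$$\mathbb E[d_Q(W_l)\mid Q,K]=\mathbb P(\mathrm{Bin}(k,a)\ge h)\,d_Q(K)=(1-o(1))\,d_Q(K).$$
The same holds for $K'$, and the claim follows. □

*Proof of Lemma 15.* Suppose the claim fails. Along a subsequence there are then sets $Q$ such that $X=d_Q(K)/\theta_0$ satisfies
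$$\mathbb EX\le p+o(1),\qquad\mathbb P(X\ge1-o(1))\ge p-o(1).$$
Since $X\ge0$, it converges in law to $\mathrm{Bernoulli}(p)$.

*Step 1: a product measure.* Fix $a\in(\alpha,1/2)$, and put $\nu=k/N$ and $C=1/\theta_0$. Let $V$ contain each of the $N$ nodes independently with probability $\nu$. Its *$a$-thinning* $V_a$ keeps each node of $V$ independently with probability $a$. Define
$$g(V):=C\,\mathbb E[d_Q(V_a)\mid V]=C\,\mathbb P(\mathrm{Bin}(|V|,a)\ge h)\,d_Q(V)\in[0,C].$$
We have $|V|/k\to1$ in probability. Couple $V$ and $K$ as a nested pair. By Lemma 7, $g(V)$ also converges in law to $\mathrm{Bernoulli}(p)$. With $D:=g^2-g$, this gives
$$\mathbb ED^2\to0,\qquad\operatorname{Var}g\to p(1-p)>0. \tag{8}$$

*Step 2: the derivatives of $D$ are small.* For a function $f$ of $V$, write $\nabla_vf(V)=f(V\cup\{v\})-f(V)$ and
$$\Gamma_f:=\nu\sum_v(\nabla_vf)^2,\qquad\Delta_f:=\nu^2\sum_{v\ne w}(\nabla_v\nabla_wf)^2 .$$
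Let $\mathcal W_d(f)$ be the squared norm of the degree $d$ part of $f$ in the $\nu$-biased Fourier basis. Expanding in this basis gives
$$\mathbb E\Gamma_f=\sum_dd\,\mathcal W_d(f)\ge\operatorname{Var}f,\qquad\mathbb E\Delta_f=\sum_dd(d-1)\mathcal W_d(f). \tag{9}$$

Averaging over an $a$-thinning maps each orthonormal $a\nu$-biased character of degree $d$ to the corresponding $\nu$-biased character, multiplied by $(a(1-\nu)/(1-a\nu))^{d/2}$. Hence $\mathcal W_d(g)\le C^2a^d$.

The square $g^2$ is an average over two independent $a$-thinnings. Their union is a $(2a-a^2)$-thinning, and given the union their law does not depend on $V$. So $g^2$ is the thinning average of a function bounded by $C^2$, and $\mathcal W_d(g^2)\le C^4(3/4)^d$.

It follows that $\mathbb E\Gamma_g$, $\mathbb E\Delta_g$ and $\mathbb E\Delta_{g^2}$ are bounded. Also $\mathcal W_d(D)=O((3/4)^d)$, and each $\mathcal W_d(D)$ tends to 0 by (8). Dominated convergence gives
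$$\mathbb E\Gamma_D\to0,\qquad\mathbb E\Delta_D\to0. \tag{10}$$

*Step 3: $\Gamma_g\to0$ in probability.* Fix $V$. For distinct $v,w\notin V$, write $g_0,g_v,g_w,g_{vw}$ for the values of $g$ after adding the indicated nodes to $V$. Condition on whether $v$ and $w$ are kept in the thinning. Since $d_Q\ge0$,
$$g_v\ge(1-a)g_0,\qquad g_{vw}\ge(1-a)(g_v+g_w)-(1-a)^2g_0. \tag{11}$$
Indeed, the two differences are $aC\,\mathbb E\,d_Q(V_a\cup\{v\})$ and $a^2C\,\mathbb E\,d_Q(V_a\cup\{v,w\})$.

Put $\zeta=1-2a>0$ and $\eta=\zeta/30$. Suppose that $|D(V)|\le\eta$, which holds with probability $1-o(1)$. Then $g_0$ is within $2\eta$ of 0 or 1.

Call $v\notin V$ *pivotal* if $|g_0+g_v-1|\le\eta$. Since $\nabla_vD=(g_0+g_v-1)\nabla_vg$, the other nodes contribute at most $\Gamma_D/\eta^2$ to $\Gamma_g$.

Let $v$ be pivotal. If $g_0\ge1-2\eta$, then $g_v\le3\eta$, contradicting (11). So $g_0\le2\eta$ and $1-3\eta\le g_v\le1+\eta$. In particular, $|g_v^2-g_v|\le3\eta$ and $(\nabla_vg)^2\le2$.

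For distinct pivotal nodes $v,w$, (11) gives $g_{vw}\ge1+\zeta-8\eta$. Therefore
$$\nabla_v\nabla_wD\ge(\zeta-8\eta)-6\eta-\eta=\zeta/2 .$$
If there are $P$ pivotal nodes, then $\nu^2P(P-1)\zeta^2/4\le\Delta_D$, so $\nu P\le\nu+2\sqrt{\Delta_D}/\zeta$. Altogether,
$$\Gamma_g\le\Gamma_D/\eta^2+2\nu+4\sqrt{\Delta_D}/\zeta .$$
By (10) and $\nu\to0$, we conclude that $\Gamma_g\to0$ in probability.

*Step 4: uniform integrability.* For distinct $v,w\notin V$, direct expansion gives
$$2\,\nabla_vg\,\nabla_wg=\nabla_v\nabla_w(g^2)-(g_{vw}+g_v+g_w-g_0)\,\nabla_v\nabla_wg .$$
Square this identity, sum over $v\ne w$, and add the diagonal terms of $\Gamma_g^2$. The result is
$$\Gamma_g^2\le\nu C^2\Gamma_g+\tfrac12\Delta_{g^2}+\tfrac92C^2\Delta_g .$$
By Step 2, $\mathbb E\Gamma_g^2$ is bounded. Step 3 then implies $\mathbb E\Gamma_g\to0$. By (9), $\operatorname{Var}g\to0$, which contradicts (8). □
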